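\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{problem}{\textbf{Problem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{corollary}{\textbf{Corollary}}
\newenvironment{pf}{\par\noindent\textit{Proof:}\ }{\hfill$\blacksquare$\par}

\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\GT}{\mathcal{G}_{\mathcal{T}}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{Exact Conditions for Task Satisfaction under Communication-Task Graph Mismatch and Directed Switching Topologies}
\author{Claude}
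\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far a directed switching communication graph may differ from an undirected task graph. The agents are heterogeneous, fully actuated, and subject to bounded disturbances. They run deterministic controllers and exchange one-hop messages of unrestricted size in synchronized slots. A task is a known, time-invariant, possibly nonconvex target set with closed coordinate projections. The agents must approach it with prescribed accuracy, and must stay near their initial state if that state already satisfies the task. We prove that all tasks on a task graph are achievable under arbitrary switching if and only if each communication graph provides directed paths along some elimination forest of the task graph. For families of topologies closed under adding links, a second necessary and sufficient condition tells when the settling time can also be made independent of the switching signal. For an individual convex task, both questions have the same exact answer, which reduces to one rank identity for affine tasks. The conditions remain exact under intermittent loss of paths when imposed on unions of graphs over bounded time windows.
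\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{team} of cooperating agents is described by two graphs. The task graph records whose states are constrained together, and the communication graph records who hears whom. The first is fixed by the mission. The second depends on the radios and the environment, and is often directed and time-varying. A designer therefore needs to know which mismatches between them can be overcome by some controller.

Zaccherini, Liu, and Dimarogonas \cite{ZLD} give a sufficient condition, extending their work on fixed undirected networks \cite{ZLDstl}. They assume that every task edge is served by a directed path of at most $k$ links in every topology \cite[Assumption~5]{ZLD}. Under dwell-time and input-to-state stability conditions, their $k$-hop observers then bring the multi-agent system (MAS) close to its target set. For a connected undirected task graph, this assumption forces strong connectivity at all times. The paper closes by asking which topological properties permit the links to be reconfigured, and what can be guaranteed when paths are intermittently lost.

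Exact connectivity conditions are available for agreement problems. Asymptotic consensus is governed by rooted spanning trees \cite{Moreau,RenBeard,CFN}, and so is eventual agreement on a discrete value \cite{MinMax}. Agreement with termination needs more \cite{SW}; its solvability is characterized in \cite{CGP} and its time complexity is studied in \cite{Winkler}. Recent work characterizes agreement on a subspace \cite{FN} and develops sheaf models of coordination over switching topologies \cite{Fallin}. To our knowledge, no necessary and sufficient condition relates an arbitrary task graph to a family of directed switching topologies.

We give such conditions for fully actuated agents and known, time-invariant target sets with closed projections, in the slotted communication model of Section~\ref{sec:prelim}. Call a set of agents a \emph{group} if it is connected in the task graph. The contributions are these.
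\begin{itemize}
\item All tasks on the task graph are achievable under arbitrary switching if and only if, in each topology, each group has a member that reaches the whole group (Theorem~\ref{thm:all}). This member may change at every switch. Unlike in \cite{ZLD}, an agent may never learn the states of some of its task neighbors.
\item For families closed under adding links, all tasks are achievable with a settling time independent of the switching if and only if every group has an \emph{arbiter} for every subfamily of topologies (Theorem~\ref{thm:uniform}). An arbiter reaches the whole group in each of these topologies and is reached from the group in their union. It need not belong to the group.
\item An individual convex task is achievable, and then with a settling time independent of the switching, if and only if each topology satisfies a gluing condition (Theorem~\ref{thm:convex}). Polyhedral tasks admit any prescribed funnel that contains the initial error. For nonconvex tasks the gluing condition is not sufficient (Proposition~\ref{prop:parity}).
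\end{itemize}
In this setting, the results answer the reconfiguration question of \cite{ZLD}, and the control part of the intermittent-loss question for bounded outages. They do not subsume \cite{ZLD}, which also admits underactuated agents and whose agents need not know the entire target set.

Several tools come from other areas. Elimination forests are standard in graph theory \cite{NOM}, and assigning variables along such a tree is classical in constraint satisfaction \cite{FQ,CDK}. The gluing condition is a family of embedded multivalued dependencies \cite{Fagin}, and plays a role similar to constraint consistence of directed formations \cite{Hendrickx}. Using agreement as a universal primitive follows \cite{Herlihy}. Other borrowed arguments are credited where they appear.

Section~\ref{sec:prelim} states the problem and Section~\ref{sec:tools} develops the common tools. Sections~\ref{sec:all} and~\ref{sec:convex} treat arbitrary and convex tasks. Section~\ref{sec:examples} covers intermittent loss, edge selection, and examples, and Section~\ref{sec:concl} lists what remains open.

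\section{Preliminaries and Problem Setting}\label{sec:prelim}
\textbf{Notation:} The agents are $\V=\{1,\dots,N\}$, $N\ge2$. The Euclidean norm is $|\cdot|$. For a stacked vector $x=[x_i]_{i\in\V}$, let $\norm{x}:=\max_i|x_i|$ and $\norm{x}_\A:=\inf_{a\in\A}\norm{x-a}$. For $S\subseteq\V$, let $x_S:=[x_i]_{i\in S}$ and $\A_S:=\{a_S:a\in\A\}$, with $\A_\emptyset$ a single point. For $W\subseteq\V$, the vector $a^W$ has $i$-th block equal to the first unit vector if $i\in W$ and to zero otherwise. Ties between nearest points are broken lexicographically, and ties between agents by index. A \emph{performance function} is a $\mathcal C^1$ function $\delta:\R_{\ge0}\to\R_{>0}$ for which $\delta$, $1/\delta$, and $\dot\delta$ are bounded.

\subsection{Multi-agent systems}
Agent $i$ has state and input $x_i,u_i\in\R^{n_i}$, $n_i\ge1$, and obeys
\begin{equation}\label{eq:agent}
\dot x_i=f_i(x_i)+g_i(u_i)+w_i(x,t).
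\end{equation}
The following assumption holds throughout.
\begin{assumption}\label{as:agents}
The maps $f_i$ and $g_i$ are locally Lipschitz, $u^\top g_i(u)/|u|\to\infty$ as $|u|\to\infty$, and the disturbance $w_i$ is an arbitrary bounded continuous function.
\end{assumption}
Our controllers use no knowledge of $f_i$, $g_i$, or $w_i$.

\subsection{Communication graph}
Let $\GG$ be a nonempty family of directed graphs on $\V$. A link $j\to i$ means that $i$ hears $j$. Let $\Sigma(\GG)$ be the set of all right-continuous, piecewise-constant switching signals $\sigma$ with values in $\GG$. No dwell time is imposed. The family is \emph{closed under adding links} if it contains all supergraphs on $\V$ of its members, so that $\GG$ specifies only which links are guaranteed.

Agent $j$ \emph{reaches} $i$ in $\G$ if $j=i$ or there is a directed path from $j$ to $i$. Let $R_i(\G)$ be the set of agents that reach $i$. A set $S\subseteq\V$ is \emph{ancestral} if no link enters it from outside. Each $R_i(\G)$ is ancestral, and so are unions and intersections of ancestral sets.

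Time is divided into slots $[(s-1)h,sh)$, $s\ge1$, with $h>0$ chosen by the designer. The \emph{slot graph} $\G_s$ consists of the links active at some instant of slot $s$.

\begin{definition}\label{def:controller}
In a \emph{one-hop controller}, each agent has a local state consisting of $x_i$ and an arbitrary memory, initialized from $x_i(0)$. During slot $s$ it broadcasts a message determined by its local state at the start of the slot. At time $sh$ it receives the messages of its in-neighbors in $\G_s$. Its input and memory evolve deterministically from the time, its local state, and these messages, with unique solutions when $w\equiv0$.
\end{definition}
The agents know $N$, their own indices, the task graph, and the task. They observe $\sigma$ only through the messages they receive.

\subsection{Task graph}
Let $\GT$ be an undirected graph on $\V$. A \emph{group} is a nonempty set $W\subseteq\V$ that induces a connected subgraph of $\GT$.

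\begin{definition}
A \emph{task} is a nonempty set $\A\subseteq\prod_i\R^{n_i}$ whose projections $\A_S$, $S\subseteq\V$, are all closed. It is a \emph{task on $\GT$} if it is the solution set of constraints $x_K\in\mathcal C_K$, where each $K$ is a clique of $\GT$ and each $\mathcal C_K$ is an arbitrary set.
\end{definition}
Single agents and edges count as cliques. Projections are closed for compact sets, polyhedra, sums of a compact set and a subspace, and finite unions of these. Displacement and distance formations, attitude agreement, and discrete assignments are therefore included.

\subsection{Problem formulation}
\begin{definition}\label{def:achieve}
A task $\A$ is \emph{achievable} over a set $\Sigma$ of signals if, for every performance function $\delta$, some one-hop controller guarantees the following for all $\sigma\in\Sigma$, all $x(0)$, and all disturbances:
\begin{itemize}
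\item[(P1)] if $x(0)\in\A$, then $\norm{x(t)-x(0)}<\delta(t)$ for all $t\ge0$;
\item[(P2)] there is $t^*$ such that $\norm{x(t)}_\A<\delta(t)$ for all $t\ge t^*$.
\end{itemize}
It is \emph{uniformly achievable} if the controller can be chosen so that, for each $x(0)$, one $t^*$ serves all signals and disturbances.
\end{definition}

Requirement (P1) is the validity condition of consensus, stated for a general task. Without it, the agents could move to a point of $\A$ agreed upon in advance and never communicate. Uniformity is a prerequisite for prescribing the transient of the task error.

\begin{problem}
Characterize the pairs $(\GT,\GG)$ for which every task on $\GT$ is achievable, or uniformly achievable, over $\Sigma(\GG)$. Do the same for an individual convex task.
\end{problem}

\section{Compatibility and Problem Reformulation}\label{sec:tools}
\subsection{Task-communication graph compatibility}
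\begin{definition}\label{def:compatible}
A graph $\G$ is \emph{compatible} with a task $\A$ if, for all ancestral sets $S,S'$ and all $a,b\in\A$ that agree on $S\cap S'$, there is $c\in\A$ with $c_S=a_S$ and $c_{S'}=b_{S'}$.
\end{definition}
Adding links preserves compatibility, since it creates no ancestral set. No controller can overcome a failure of this gluing condition.

\begin{lemma}\label{lem:necessity}
If $\G$ is not compatible with $\A$, there are an initial state and a constant $\Delta>0$ with the following property. Under any controller satisfying (P1) with $\delta\equiv\Delta$, and with $w\equiv0$, we have $\norm{x(t)}_\A>\Delta$ for as long as only links of $\G$ have been active.
\end{lemma}
\begin{pf}
Take $S,S',a,b$ violating Definition~\ref{def:compatible}, and let $x(0)$ equal $a$ on $S$ and $b$ on $S'$. The distance $2\Delta$ from $x_{S\cup S'}(0)$ to the closed set $\A_{S\cup S'}$ is positive. The agents of $S$ receive nothing from outside $S$, so they evolve as they would from the initial state $a$. By (P1), each moves less than $\Delta$. The same holds for $S'$ and $b$. The triangle inequality gives the claim.
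\end{pf}

A \emph{head} of a group $W$ in $\G$ is a member of $W$ that reaches all members of $W$. The paths may leave $W$. An \emph{elimination forest} of $\GT$ is built recursively: choose a root in each connected component, delete it, and make the roots chosen in the remaining pieces its children.

\begin{lemma}\label{lem:forest}
The following are equivalent:
(i) $\G$ is compatible with every task on $\GT$;
(ii) $\G$ is compatible with every compact convex task on $\GT$;
(iii) every group has a head in $\G$;
(iv) $\GT$ has an elimination forest in which every agent reaches its children in $\G$.
\end{lemma}
\begin{pf}
See Appendix~\ref{app:forest}.
\end{pf}
When these conditions hold, we say that $\G$ \emph{supports} $\GT$.

\subsection{Projection along the communication graph}
Let $\G$ be compatible with $\A$, and let $y$ be any configuration. Define $p=P_\G(y)$ by visiting the strongly connected components of $\G$ in topological order. For a component $C$, let $U(C)$ be the ancestral set of agents outside $C$ that reach $C$. Let $p_C$ be the point nearest to $y_C$, in the Euclidean norm, of the fiber
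\begin{equation}\label{eq:fiber}
\{v:(p_{U(C)},v)\in\A_{U(C)\cup C}\}.
\end{equation}

\begin{lemma}\label{lem:projection}
(i) $P_\G$ is well defined, takes values in $\A$, and fixes every point of $\A$.
(ii) Its $i$-th block depends only on the values $y_j$ and the in-neighbor sets of the agents $j\in R_i(\G)$.
(iii) If $\A$ is a polyhedron, there is $\kappa\ge1$, depending only on $\A$, with $\norm{P_\G(y)-y}\le\kappa\norm{y}_\A$ for all $y$ and all compatible $\G$.
\end{lemma}
\begin{pf}
See Appendix~\ref{app:projection}.
\end{pf}

\subsection{Information available under switching}
All controllers below communicate in the same way. Agent $j$ creates a slot-$0$ record containing $x_j(0)$. At time $sh$, $s\ge1$, it creates a slot-$s$ record listing its in-neighbors in $\G_s$. Records carry their author and slot, and each agent forwards all records it holds.

For $0\le s\le r$, define $B_i(s,r)$ by $B_i(r,r):=\{i\}$ and
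\begin{multline}\label{eq:B}
B_i(s-1,r):=B_i(s,r)\\
\cup\{j: j\to l\text{ in }\G_s\text{ for some }l\in B_i(s,r)\}.
\end{multline}
At time $rh$, agent $i$ holds the slot-$s$ record of $j$ exactly when $j\in B_i(s,r)$. These sets grow as $s$ decreases or $r$ increases. In particular, $H_i(r):=B_i(0,r)$ is the set of agents whose initial states $i$ knows.

If $j\in B_i(s,r)$, then $B_j(s',s)\subseteq B_i(s',r)$ for all $s'\le s$. Agent $i$ then holds every record that $j$ held at time $sh$, and can compute all sets $B_j(s',s)$ from \eqref{eq:B}.

Call a slot $s\in\{1,\dots,r\}$ \emph{resolved} for $(i,r)$ if $B_i(s-1,r)=B_i(s,r)$. The next lemma is the neighborhood growth argument of \cite{CFN} and \cite[Lemma~3.2]{EHS}, which needs no connectivity assumption.

\begin{lemma}\label{lem:resolved}
At most $N-1$ slots are not resolved for $(i,r)$. If $s$ is resolved, then $R_i(\G_s)\subseteq B_i(s,r)$.
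\end{lemma}
\begin{pf}
Starting from $\{i\}$, the sets in \eqref{eq:B} can grow at most $N-1$ times. If $s$ is resolved, then $B_i(s,r)$ is ancestral in $\G_s$ and contains $i$.
\end{pf}

\subsection{Reduction to the choice of targets}
At each time $rh$, agent $i$ will compute a target $y_i^r$ from its records, with $y^0:=x(0)$. Define the reference $y(t):=y^0$ on $[0,h]$ and
\begin{equation}\label{eq:reference}
y((r+\theta)h):=(1-\theta)y^{r-1}+\theta y^r,\quad r\ge1,\ \theta\in[0,1].
\end{equation}
It is tracked by a standard funnel controller \cite{IRS,BR}:
\begin{equation}\label{eq:funnel}
u_i=-\frac{e_i}{1-|e_i|^2},\qquad e_i:=\frac{x_i-y_i(t)}{\delta(t)}.
\end{equation}

\begin{lemma}\label{lem:tracking}
If the sequence $(y^r)$ is bounded, then every maximal solution of \eqref{eq:agent}, \eqref{eq:funnel} exists for all $t\ge0$, has bounded inputs, and satisfies $\norm{x(t)-y(t)}<\delta(t)$.
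\end{lemma}
\begin{pf}
See Appendix~\ref{app:tracking}.
\end{pf}

It remains to choose bounded targets that equal $x(0)$ when $x(0)\in\A$ and approach $\A$ in all cases.

\section{Arbitrary Tasks under Switching Topologies}\label{sec:all}
\subsection{From group leaders to targets}
Let $\A$ be a task on $\GT$. Suppose that agent $i$ can name, for any group $W\ni i$, a \emph{leader} $\ell_i(W)\in W$ whose initial state it knows.

Agent $i$ first builds a chain of agents. Let $W_1$ be its component in $\GT$, and put $j_\nu:=\ell_i(W_\nu)$. If $j_\nu\ne i$, let $W_{\nu+1}$ be the component of $W_\nu\setminus\{j_\nu\}$ that contains $i$. This gives distinct agents $j_1,\dots,j_m=i$. Next, for $\nu=1,\dots,m$, it computes the point $p_\nu$ nearest to $x_{j_\nu}(0)$ in
\begin{equation}\label{eq:cascade}
\{v:(p_1,\dots,p_{\nu-1},v)\in\A_{\{j_1,\dots,j_\nu\}}\},
\end{equation}
with coordinates listed in the order of the chain. By induction, these sets are nonempty and closed. The target of agent $i$ is $y_i:=p_m$.

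\begin{lemma}\label{lem:cascade}
For given $x(0)$, this rule can produce only finitely many vectors $y$, and $y=x(0)$ if $x(0)\in\A$. If the members of each group name the same leader, then $y\in\A$.
\end{lemma}
\begin{pf}
There are finitely many chains, and $x(0)\in\A$ gives $p_\nu=x_{j_\nu}(0)$ along each of them. Common leaders define an elimination forest $\mathcal F$, in which the root chosen in a piece $W$ is its leader. Direct $\mathcal F$ from parents to children. The chain of $i$ then lists $R_i(\mathcal F)$ from the root down. By Lemma~\ref{lem:forest}, $\mathcal F$ is compatible with $\A$. Comparing \eqref{eq:cascade} with \eqref{eq:fiber} gives $y=P_{\mathcal F}(x(0))\in\A$.
\end{pf}

The forest $\mathcal F$ is virtual: its links need not be served by the current topology.

\subsection{Condition for achievability}
\begin{theorem}\label{thm:all}
The following are equivalent.
\begin{itemize}
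\item[(i)] Every task on $\GT$ is achievable over $\Sigma(\GG)$.
\item[(ii)] For each $\G\in\GG$, every compact convex task on $\GT$ is achievable when the topology is fixed at $\G$.
\item[(iii)] Every $\G\in\GG$ supports $\GT$.
\end{itemize}
Under (iii), the controller can be chosen independently of $\GG$, and its inputs are bounded along each solution. For every $\sigma$ and $x(0)$, there are $a\in\A$ and $t^*<\infty$ with $\norm{x(t)-a}<\delta(t)$ for all $t\ge t^*$.
\end{theorem}
\begin{pf}
Clearly (i) implies (ii). Lemmas~\ref{lem:necessity} and~\ref{lem:forest} show that (ii) implies (iii).

Assume (iii), so that every slot graph supports $\GT$. We elect leaders by adapting the MinMax idea of \cite{MinMax} to groups. At time $rh$, put $m:=\lfloor r/2\rfloor$. For a group $W\ni i$, agent $i$ selects $j\in W\cap B_i(m,r)$ for which $H_j(m)$ has the fewest elements, and names
\begin{equation*}
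\ell_i(W):=\min\bigl(H_j(m)\cap W\bigr).
\end{equation*}
This is well defined because $i\in B_i(m,r)$ and $j\in H_j(m)$. The leader's initial state is known because $H_j(m)\subseteq H_i(r)$. The target $y_i^r$ is then obtained from \eqref{eq:cascade}.

Fix $\sigma$. The sets $H_j(r)$ are nondecreasing in $r$. Hence there is $s_0$ such that, for every $j$, $H_j(r)$ equals a fixed set $H_j$ for all $r\ge s_0$. If $j\to l$ in $\G_s$ with $s>s_0$, then
\begin{equation*}
H_j=H_j(s-1)\subseteq H_l(s)=H_l.
\end{equation*}
It follows that every head $q$ of $W$ in such a graph $\G_s$ satisfies
\begin{equation}\label{eq:Hstar}
H_q=H^W:=\bigcap_{j\in W}H_j .
\end{equation}

Let $m\ge\max\{s_0,N\}$ and $i\in W$. There are at least $N$ slots $s$ with $m<s\le r$, so one of them is resolved for $(i,r)$. By Lemma~\ref{lem:resolved}, a head $q$ of $W$ in that slot belongs to $B_i(s,r)\subseteq B_i(m,r)$. Thus $q$ is among the candidates of agent $i$. Every candidate set contains $H^W$, so by \eqref{eq:Hstar} the selected set is $H^W$.

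From then on, all members of each group $W$ name the fixed leader $\min(H^W\cap W)$. By Lemma~\ref{lem:cascade}, the targets are bounded, are eventually equal to a fixed $a\in\A$, and always equal $x(0)$ if $x(0)\in\A$. Lemma~\ref{lem:tracking} completes the proof.
\end{pf}

\subsection{Condition for uniform achievability}
The time $s_0$ above depends on $\sigma$. The next definition captures when such a dependence can be avoided.

\begin{definition}\label{def:arbiter}
An \emph{arbiter} of a group $W$ for a nonempty family $\FF\subseteq\GG$ is an agent $z\in\V$ such that
\begin{itemize}
\item[(a)] $z$ reaches every member of $W$ in every graph of $\FF$;
\item[(b)] some member of $W$ reaches $z$ in the union of the graphs of $\FF$.
\end{itemize}
The \emph{arbiter condition} holds if every group has an arbiter for every nonempty $\FF\subseteq\GG$.
\end{definition}
For a single graph, an arbiter exists exactly when a head exists. Theorem~\ref{thm:all}(iii) is thus the arbiter condition restricted to one-element subfamilies.

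\begin{theorem}\label{thm:uniform}
(i) If the arbiter condition holds, every task on $\GT$ is uniformly achievable over $\Sigma(\GG)$. For any $h>0$, one can take $t^*=(N2^N+1)h$, regardless of the task, $x(0)$, and $\sigma$.

(ii) If $\GG$ is closed under adding links and the arbiter condition fails, then some two-point task on $\GT$ is not uniformly achievable over $\Sigma(\GG)$.
\end{theorem}
\begin{pf}
\textbf{Part (i).} Put $L:=N2^N$ and fix a group $W$. We show that at time $Lh$ its members can name a common leader whose initial state they all know.

For $Z\subseteq\V\setminus W$, let $\GG_Z$ be the set of graphs of $\GG$ in which $Z$ is ancestral. If $\GG_Z\neq\emptyset$, fix in advance an arbiter $z(Z)$ of $W$ for $\GG_Z$. By property (b), $z(Z)\notin Z$. If $Z$ is ancestral in a slot graph $\G_s$, then $\G_s$ contains a graph of $\GG_Z$, so $z(Z)$ is defined and reaches all of $W$ in $\G_s$.

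A \emph{stage} is a triple $(Z,\alpha,\beta)$, with $Z\subseteq\V\setminus W$ and integers $0\le\alpha<\beta\le L$, such that $Z$ is ancestral in $\G_s$ for all $\alpha<s\le\beta$ and
\begin{equation}\label{eq:stage}
\beta-\alpha\ge N2^{N-|Z|}.
\end{equation}
All members of $W$ start from the stage $(\emptyset,0,L)$. Suppose that they have computed a common stage $(Z,\alpha,\beta)$. Put $z:=z(Z)$ and $r:=\beta-N>\alpha$.

For each $i\in W$, one of the $N$ slots $s$ with $r<s\le\beta$ is resolved for $(i,L)$. For this slot,
\begin{equation*}
z\in R_i(\G_s)\subseteq B_i(s,L)\subseteq B_i(r,L).
\end{equation*}
Every member of $W$ can therefore compute all sets $B_z(s,r)$, $s\le r$. If $H_z(r)$ meets $W$, they all name $\min(H_z(r)\cap W)$. They hold its initial record, and the procedure ends.

Otherwise, consider the sets
\begin{equation*}
Y_s:=Z\cup B_z(s,r),\qquad \alpha\le s\le r.
\end{equation*}
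They are nested, disjoint from $W$, and strictly larger than $Z$. Each value $Y$ is taken on an interval of integers $\{\alpha_Y,\dots,\beta_Y\}$. For $\alpha_Y<s\le\beta_Y$, the set $Y$ is ancestral in $\G_s$. Indeed, the in-neighbors of $Z$ lie in $Z$, and those of $B_z(s,r)$ lie in $Y_{s-1}=Y$.

Suppose that $\beta_Y-\alpha_Y<N2^{N-|Y|}$ for every value $Y$. These values have distinct sizes between $|Z|+1$ and $N-1$, so
\begin{equation*}
r-\alpha+1\le\sum_{k=|Z|+1}^{N-1}N2^{N-k}=N2^{N-|Z|}-2N.
\end{equation*}
This contradicts \eqref{eq:stage}, since $r=\beta-N$. Hence some $(Y,\alpha_Y,\beta_Y)$ is a stage, and all members of $W$ pass to the one with the smallest $Y$.

The first entry grows strictly from stage to stage, so the procedure ends with a common leader. All groups are treated with the same records. Set $y^r:=x(0)$ for $r<L$, and for $r\ge L$ use \eqref{eq:cascade} with these leaders. Lemmas~\ref{lem:tracking} and~\ref{lem:cascade} give (P1), and (P2) with $t^*=(L+1)h$.

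\textbf{Part (ii).} We use a valency argument of the type introduced for link faults in \cite{SW}. Let $W$ have no arbiter for $\FF$. Let $Z$ be the set of agents that no member of $W$ reaches in the union of $\FF$. Then $Z\cap W=\emptyset$, and $Z$ is ancestral in every graph of $\FF$.

Let $\FF^*$ consist of the graphs of $\GG$ in which each agent of $Z$ hears exactly the other agents of $Z$. This family has two properties.

First, for each $z\notin Z$ there is a graph $\G^z\in\FF^*$ in which $z$ fails to reach some member of $W$. Such a graph exists in $\FF$, because $z$ satisfies (b) but is not an arbiter. Adding all links inside $Z$ does not change the set of agents that $z$ reaches.

Second, any two graphs of $\FF^*$ are joined within $\FF^*$ by steps that change the in-neighbors of a single agent outside $Z$. To see this, give those agents all possible in-neighbors, one agent at a time.

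The set $\A:=\{0,a^W\}$ is a task on $\GT$, since agreement can be imposed along the edges inside $W$. Suppose that a controller achieves it uniformly with $\delta\equiv1/2$. Consider the executions with $w\equiv0$, with initial state $a^{W'}$ for some $W'\subseteq W$, and with one graph of $\FF^*$ active throughout each slot. There are finitely many initial states, so (P2) holds for all these executions from a common time $Mh$.

At time $Mh$, the state is at distance less than $1/2$ from exactly one point of $\A$. Call this point the \emph{outcome}. It is determined by $x_i(Mh)$ for any single $i\in W$. A \emph{configuration} at time $rh$ is the tuple of local states in one of these executions. It is \emph{decided} if all its continuations have the same outcome.

Two decided configurations at the same time that differ only at one agent $z\notin Z$ have the same outcome. Indeed, continue both with $\G^z$ in every slot. A member of $W$ that $z$ does not reach evolves identically in the two executions.

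All configurations at time $Mh$ are decided. Suppose that all those at time $rh$ are decided, and take a configuration at time $(r-1)h$. If two graphs of $\FF^*$ differ only in the in-neighbors of one $z\notin Z$, the corresponding successors differ only at $z$, and so have the same outcome. By the second property of $\FF^*$, all successors have the same outcome. The configuration is therefore decided.

By induction, all initial configurations are decided. Adding the members of $W$ to $W'$ one at a time shows that the initial states $0$ and $a^W$ have the same outcome. But (P1) forces their outcomes to be $0$ and $a^W$, respectively.
\end{pf}

\begin{remark}[Role of the dwell time]
Suppose that every graph supports $\GT$ and that no switch occurs before a known time $\tau>0$. Take $h=\tau/N$, and let $\G$ be the initial graph. By Lemma~\ref{lem:resolved}, at time $\tau$ agent $i$ knows the in-neighbors and initial states of all agents in $R_i(\G)$. The heads of a group $W\ni i$ are the agents $j\in W\cap R_i(\G)$ with the smallest set $R_j(\G)$. All members can thus name the same head and fix their targets, and every task on $\GT$ is uniformly achieved. For a family of supporting graphs that is closed under adding links, a dwell time is therefore needed for uniformity exactly when the arbiter condition fails.
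\end{remark}

\section{Convex Tasks with Prescribed Performance}\label{sec:convex}
Convexity makes agreement on a leader unnecessary. Each slot graph proposes a point of $\A$, the mean of these points lies in $\A$, and each agent can evaluate its part of all but $N-1$ of the proposals.

\begin{theorem}\label{thm:convex}
For a convex task $\A$, the following are equivalent:
(i) $\A$ is uniformly achievable over $\Sigma(\GG)$;
(ii) $\A$ is achievable on each fixed $\G\in\GG$;
(iii) every $\G\in\GG$ is compatible with $\A$.

If (iii) holds and $\A$ is a polyhedron, let $L:=\lceil4\kappa N\rceil$, with $\kappa$ as in Lemma~\ref{lem:projection}. For any $h>0$ and any performance function $\delta$, a controller independent of $\GG$ guarantees (P1) and
\begin{equation}\label{eq:exp}
\norm{x(t)}_\A<\min\{1,\,4\cdot2^{-t/(Lh)}\}\,\norm{x(0)}_\A+\delta(t)
\end{equation}
for all $t\ge0$ and $\sigma\in\Sigma(\GG)$.
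\end{theorem}
\begin{pf}
Clearly (i) implies (ii), and (ii) implies (iii) by Lemma~\ref{lem:necessity}. Assume (iii), so that every slot graph is compatible. Put $y^r:=x(0)$ for $r<N$. For $r\ge N$, let $y_i^r$ be the mean of the $i$-th blocks of $P_{\G_s}(x(0))$ over the slots resolved for $(i,r)$. By Lemmas~\ref{lem:projection}(ii) and~\ref{lem:resolved}, such slots exist and agent $i$ can compute this mean. The targets are bounded, and equal $x(0)$ if $x(0)\in\A$.

Let $\omega$ be the diameter of the finite set of points $P_\G(x(0))$ with $\G$ compatible. It does not depend on $\sigma$. By convexity,
\begin{equation*}
\bar y:=\frac1r\sum_{s=1}^rP_{\G_s}(x(0))\in\A .
\end{equation*}
Suppose that $v\le N-1$ slots are not resolved for $(i,r)$. If $v=0$, then $y_i^r=\bar y_i$. Otherwise, $y_i^r-\bar y_i$ equals $v/r$ times the difference between the means over the resolved and the unresolved slots. Consequently,
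\begin{equation}\label{eq:average}
\norm{y^r}_\A\le(N-1)\,\omega/r,\qquad r\ge N.
\end{equation}
Since $\norm{\cdot}_\A$ is convex, the reference \eqref{eq:reference} approaches $\A$ uniformly in $\sigma$. Lemma~\ref{lem:tracking}, applied with $\delta/2$, proves (i).

For a polyhedron, update the targets only every $L$ slots. After each update, discard all records and restart with the new targets in place of $x(0)$. If a period starts from $y$ and produces $y^+$, then $\omega\le2\kappa\norm{y}_\A$ for that period. By \eqref{eq:average} and Lemma~\ref{lem:projection}(iii),
\begin{equation*}
\norm{y^+}_\A\le\tfrac12\norm{y}_\A,\qquad \norm{y^+-y}\le\kappa\norm{y}_\A .
\end{equation*}
The targets thus stay within $2\kappa\norm{x(0)}_\A$ of $x(0)$, and $\norm{y^r}_\A\le2^{-\lfloor r/L\rfloor}\norm{x(0)}_\A$. For $r\ge1$ and $t\in[rh,(r+1)h]$, we have $\lfloor(r-1)/L\rfloor\ge t/(Lh)-2$. Convexity and Lemma~\ref{lem:tracking} now give (P1) and \eqref{eq:exp}.
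\end{pf}

\begin{remark}
Let $\A$ be a polyhedron satisfying (iii), and let $\rho$ be a performance function with $\rho(0)>d\ge\norm{x(0)}_\A$. Choose a constant $0<\delta<\frac12\min\{\rho(0)-d,\inf\rho\}$. Then $\rho>d+\delta$ on some interval $[0,t_1]$ with $t_1>0$. If $h$ is so small that $4d\,2^{-t_1/(Lh)}\le\delta$, then \eqref{eq:exp} gives $\norm{x(t)}_\A<\rho(t)$ for all $t\ge0$. The funnel is imposed on the task error itself and is never reset.
\end{remark}

For affine tasks, compatibility is a count of degrees of freedom.

\begin{proposition}\label{prop:rank}
A graph $\G$ is compatible with an affine subspace $\A$ if and only if
\begin{equation}\label{eq:rank}
\dim\A=\sum_C\bigl(\dim\A_{U(C)\cup C}-\dim\A_{U(C)}\bigr),
\end{equation}
where $C$ ranges over the strongly connected components of $\G$.
\end{proposition}
\begin{pf}
See Appendix~\ref{app:rank}.
\end{pf}

Theorems~\ref{thm:all} and~\ref{thm:convex} might suggest that compatibility makes any individual task achievable. This is false, even without uniformity.

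\begin{proposition}\label{prop:parity}
Let $N=3$, $n_i=1$, and let $\A$ be the set of vectors in $\{0,1\}^3$ with even sum. For nonempty $J\subseteq\V$, let $\G^J$ consist of all links into members of $J$, and let $\GG$ be the family of these seven graphs. Each of them is compatible with $\A$, but $\A$ is not achievable over $\Sigma(\GG)$.
\end{proposition}
\begin{pf}
See Appendix~\ref{app:parity}.
\end{pf}

\section{Intermittent Loss, Edge Selection, and Examples}\label{sec:examples}
\subsection{Intermittent loss of communication paths}
Now allow signals to take any directed graph as a value, including the empty one. For $T>0$, let $\Sigma_T(\GG)$ consist of the signals whose union graph over each window $[t,t+T)$ contains a member of $\GG$.

\begin{corollary}\label{cor:loss}
(i) The characterizations in Theorems~\ref{thm:all}--\ref{thm:convex} hold with $\Sigma_T(\GG)$ in place of $\Sigma(\GG)$. Their time bounds hold with $h=T$.

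(ii) Let $\Sigma$ be any set of signals closed under the shifts $\sigma\mapsto\sigma(\cdot+t)$, $t\ge0$. A convex task $\A$ is uniformly achievable over $\Sigma$ if and only if there is $T>0$ such that the union graph of every $\sigma\in\Sigma$ over $[0,T)$ is compatible with $\A$.
\end{corollary}
\begin{pf}
(i) With $h=T$, each slot graph contains a member of $\GG$, which is all that the constructions use. Necessity follows from $\Sigma(\GG)\subseteq\Sigma_T(\GG)$.

(ii) Sufficiency follows from (i), with $\GG$ the family of compatible graphs. If no such $T$ exists, then, since there are finitely many graphs, a single incompatible graph is the union graph over $[0,T)$ of some signal for arbitrarily large $T$. Lemma~\ref{lem:necessity} gives one initial state for which no common $t^*$ exists.
\end{pf}

\subsection{Edge selection}
To keep all tasks on $\GT$ achievable, and all convex ones uniformly achievable, an edge-selection mechanism must maintain exactly one property: the current graph supports $\GT$. The order and timing of the changes are irrelevant.

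This property can be tested in polynomial time. Choose any head of each component of $\GT$, delete it, and repeat on the remaining pieces. By Lemma~\ref{lem:forest}(iii), this cannot fail on a supporting graph. By Lemma~\ref{lem:forest}(iv), success proves that the graph is supporting. For connected $\GT$, at least $N-1$ links are needed because $\V$ must have a head, and any elimination tree attains this number.

\subsection{Examples}
\emph{1) The assumption of \cite{ZLD}.} If each task edge is served in both directions in every topology, then every member of a group is an arbiter. The converse fails. A directed path through all agents, together with its supergraphs, satisfies the arbiter condition for every $\GT$: take the first member of $W$ along the path.

\emph{2) One direction per task edge is not enough.} Let $\GT$ be the path $1-2-3$ and $\G$ the graph $1\to2\leftarrow3$. Both task edges are served, but $\V$ has no head.

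\emph{3) The two conditions differ.} Let $\GT$ be one edge, and let $\GG$ consist of $1\to2$, $2\to1$, and $1\leftrightarrow2$. All tasks are achievable, and all convex tasks uniformly so. The arbiter condition fails, in agreement with the classical impossibility result of \cite{SW}.

\emph{4) Outside arbiters matter.} Let $\GT$ be a triangle, and let $\GG$ consist of $1\leftrightarrow3\to2$, $2\leftrightarrow3\to1$, and their supergraphs. The group $\{1,2\}$ has no head common to all topologies. Agent $3$ is nevertheless an arbiter of every group with at least two members, so all tasks are uniformly achievable.

\emph{5) Affine tasks.} For a displacement formation in $\R^n$ on a connected task graph, $\dim\A_S=n$ for all $S\ne\emptyset$. Identity \eqref{eq:rank} says that there is exactly one source component, which is the spanning tree condition. For the scalar allocation constraint $\sum_ix_i=c$, we have $\dim\A_S=|S|$ for $S\ne\V$ and $\dim\A=N-1$. Here \eqref{eq:rank} says that some agent is reached by all others.

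\section{Conclusions}\label{sec:concl}
For fully actuated agents with slotted one-hop communication, two graph conditions determine the tolerable mismatch between communication and task graphs. Heads of groups characterize the achievability of all tasks and the uniform achievability of all convex tasks. For families closed under adding links, arbiters characterize the uniform achievability of all tasks.

We have not tried to minimize memory, message size, or the cost of computing projections, and we do not know whether Theorem~\ref{thm:uniform} needs exponentially many slots. Exact conditions remain open for an individual nonconvex task, and for outages of unbounded duration. In the latter case, eventual binary agreement can be impossible already for two agents \cite{FRG}.

\appendix
\subsection{Proof of Lemma~\ref{lem:forest}}\label{app:forest}
The implication (i)$\Rightarrow$(ii) is immediate.

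(ii)$\Rightarrow$(iii). Suppose that a group $W$ has no head, and write $R_l$ for $R_l(\G)$. Choose $i\in W$ with $R_i$ minimal under inclusion among the sets $R_l$, $l\in W$. Choose $j\in W$ that $i$ does not reach. If $l\in W\cap R_i\cap R_j$, then $R_l\subseteq R_i$, so $R_l=R_i$. This gives $i\in R_l\subseteq R_j$, a contradiction. Hence $W\cap R_i\cap R_j=\emptyset$.

Since $W$ is connected, the segment $\{\lambda a^W:\lambda\in[0,1]\}$ is a compact convex task on $\GT$. Its points $0$ and $a^W$ agree on $R_i\cap R_j$. No point of the segment agrees with $0$ at $i$ and with $a^W$ at $j$. Thus (ii) fails.

(iii)$\Rightarrow$(i). Let $S,S'$ be ancestral, let $I:=S\cap S'$, and let $a,b\in\A$ agree on $I$. No component of $\GT-I$ meets both $S$ and $S'$, since its head would then belong to $I$. Let $c$ equal $b$ on the components that meet $S'$, and equal $a$ elsewhere. Then $c_S=a_S$ and $c_{S'}=b_{S'}$. For each clique $K$, the set $K\setminus I$ is empty or lies in one component, so $c_K\in\{a_K,b_K\}$. All constraints hold, and $c\in\A$.

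(iii)$\Rightarrow$(iv). Choose a head as the root of each piece.

(iv)$\Rightarrow$(iii). During the construction of the forest, a group $W$ stays inside one piece until one of its members is chosen as the root of that piece. All other members of $W$ are descendants of this root, so it is a head. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:projection}}\label{app:projection}
Let $S$ be the union of the components already visited. It is ancestral, and we assume inductively that $p_S\in\A_S$. For the next component $C$, write $U:=U(C)\subseteq S$. Then $p_U\in\A_U$, so the closed fiber \eqref{eq:fiber} is nonempty and $p_{U\cup C}\in\A_{U\cup C}$. The ancestral sets $S$ and $U\cup C$ intersect in $U$. Compatibility gives $p_{S\cup C}\in\A_{S\cup C}$, and finally $p\in\A$. If $y\in\A$, induction gives $p_C=y_C$ for every $C$. This proves (i). Claim (ii) holds because the recursion for $i\in C$ involves only $U\cup C=R_i(\G)$.

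For (iii), we use Hoffman's bound \cite{Hoffman}. For each matrix $D$ there is $\gamma$ such that the distance from any $v$ to any nonempty set $\{v':Dv'\le b\}$ is at most $\gamma|(Dv-b)^+|$.

Choose $a\in\A$ with $\norm{y-a}=\norm{y}_\A$. Write the polyhedron $\A_{U\cup C}$ as $\{(u,v):Eu+Dv\le b\}$. Since $Ea_U+Da_C\le b$, the fiber \eqref{eq:fiber} has a point within $\gamma|E(p_U-a_U)|$ of $a_C$. Hence
\begin{equation*}
|p_C-y_C|\le|y_C-a_C|+\gamma|E(p_U-a_U)|.
\end{equation*}
Induction over the components bounds $\norm{p-y}$ by a constant multiple of $\norm{y}_\A$. Take the largest constant over the finitely many compatible graphs. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:tracking}}\label{app:tracking}
The reference is bounded and Lipschitz, and $e_i(0)=0$. The closed-loop vector field is continuous on the domain where all $|e_i|<1$, so maximal solutions exist there. On this domain $x$ is bounded. Hence
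\begin{equation*}
b_i:=f_i(x_i)+w_i-\dot y_i-\dot\delta e_i
\end{equation*}
satisfies $|b_i|\le\bar b$ for some constant $\bar b$. For almost every $t$ with $e_i\neq0$,
\begin{equation*}
\delta\,e_i^\top\dot e_i=e_i^\top\bigl(g_i(u_i)+b_i\bigr)\le|e_i|\Bigl(\bar b-\frac{u_i^\top g_i(u_i)}{|u_i|}\Bigr).
\end{equation*}
As $|e_i|\to1$, we have $|u_i|\to\infty$. By Assumption~\ref{as:agents}, there is $\vartheta\in(0,1)$ such that the right-hand side is negative whenever $|e_i|\ge\vartheta$. Thus $|e_i|\le\vartheta$ throughout. The inputs are bounded, and the solution extends to all $t\ge0$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:rank}}\label{app:rank}
After a translation, $\A$ is a linear subspace. Put $d(S):=\dim\A_S$. The pairs in $\A_S\times\A_{S'}$ that agree on $S\cap S'$ form a space of dimension $d(S)+d(S')-d(S\cap S')$, which contains a copy of $\A_{S\cup S'}$. Therefore
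\begin{equation}\label{eq:submodular}
d(S\cup S')+d(S\cap S')\le d(S)+d(S'),
\end{equation}
and compatibility means equality for all ancestral $S,S'$.

Let $\mu(C)$ be the summand in \eqref{eq:rank}. For a topological order $C_1,C_2,\dots$ of the components, put $S_l:=C_1\cup\dots\cup C_l$ and $S_0:=\emptyset$. Applying \eqref{eq:submodular} to $S_{l-1}$ and $U(C_l)\cup C_l$ gives
\begin{equation*}
d(S_l)-d(S_{l-1})\le\mu(C_l).
\end{equation*}
Under compatibility these are equalities, and their sum is \eqref{eq:rank}.

Conversely, \eqref{eq:rank} forces equality at every step of every topological order. Each ancestral set $S$ is an initial segment of some such order, so $d(S)=\sum_{C\subseteq S}\mu(C)$. This gives equality in \eqref{eq:submodular} for all ancestral sets. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:parity}}\label{app:parity}
The ancestral sets of $\G^J$ are $\V$ and the subsets of $\V\setminus J$. Since $\A_S=\{0,1\}^S$ whenever $|S|\le2$, each graph is compatible.

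Suppose that a controller achieves $\A$ with $\delta\equiv1/2$. Take $w\equiv0$ and $x(0)=(1,0,0)$. The \emph{bit} of agent $i$ is $1$ if $x_i\ge1/2$ and $0$ otherwise. If the bits have odd sum, then $\norm{x}_\A\ge1/2$.

A word $\pi=J_1\cdots J_r$ specifies the graphs of the first $r$ slots. For each agent separately, consider its evolution if it receives nothing after these slots. For $m\ge r$, let $\chi_\pi(m)$ be the sum modulo $2$ of the three resulting bits at time $mh$. In particular, $\chi_\pi(r)$ is the actual parity at time $rh$.

For the empty word, $\chi_\pi\equiv1$. Indeed, an agent $i$ that never receives anything evolves as it would from a point of $\A$ with the same $i$-th coordinate, under a fixed graph $\G^{\{j\}}$, $j\ne i$. By (P1), it keeps its bit.

The messages of slot $r+1$ do not depend on that slot's graph. Hence, for $m>r$,
\begin{equation}\label{eq:affine}
\chi_{\pi J}(m)=\chi_\pi(m)+\sum_{i\in J}\varphi_i(m)\pmod 2 .
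\end{equation}
Here $\varphi_i(m)$ is the change in the bit of $i$ caused by hearing both other agents in slot $r+1$. It does not depend on $J$.

Suppose that $\chi_\pi$ has infinite support and that $\chi_\pi(m^*)=1$ for some $m^*>r$. Identify subsets of $\V$ with vectors in $\mathbb Z_2^3$. The solutions of $\sum_{i\in J}\varphi_i(m^*)=0$ contain a two-dimensional subspace $\{\emptyset,J,J',J''\}$. By \eqref{eq:affine},
\begin{equation*}
\chi_{\pi J}+\chi_{\pi J'}+\chi_{\pi J''}=\chi_\pi\pmod 2
\end{equation*}
for $m>r$. One of the three functions on the left therefore has infinite support, and it equals $1$ at $m^*$.

Extend the word in this way until it has length $m^*$. Then choose a later $m^*$ in the support and repeat. The resulting signal lies in $\Sigma(\GG)$ and gives odd parity at arbitrarily late times, contradicting (P2). \hfill$\blacksquare$

\end{document}
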